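# Conformalized Tensor Completion with Unknown Ising Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformalized tensor completion (Sun and Chen, 2024) models the pattern of missing entries by an Ising law with a low-rank parameter and a prespecified interaction function. In this paper, we determine how well intervals can be calibrated when these restrictions are replaced by a bound $\beta$ on the couplings and a bound $\lambda$ on the external fields. Fix a non-conformity score and a mis-coverage level $\alpha\le 1/5$. On every neighborhood graph, the minimax coverage error of a calibrated threshold has the order of the mean absolute magnetization of the ferromagnet with parameters $(\beta,\lambda)$. On a $d\times d$ grid with $\lambda=0$, this order is $d^{-1}$ below the critical coupling, $d^{-1/8}$ at it, and constant above it, although every entry is observed with probability exactly $1/2$. For nearest-neighbor tensors of any order, cut into two halves for training and calibration, we also find the exact asymptotic price of high-probability validity. In the worst case, the mis-coverage under uniform missingness must fall to $\alpha(1-m^*)/(1+m^*)$, where $m^*$ is the infinite-volume magnetization. The lower bounds come from two experiments that produce identical observed data.

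## 1 Introduction

Tensor completion fills in the missing entries of a multi-way array. Conformal prediction attaches intervals to the filled-in values without a model for the array. The randomness then lies in the mask, the pattern of observed and missing entries, so the guarantees depend on what is known about its law.

Gui, Barber and Ma (2023) treat matrices with independently missing entries, using the weighted method of Tibshirani et al. (2019). Sun and Chen (2024) allow neighboring entries of a tensor to go missing together. Their mask follows an Ising model with couplings $g(B_s,B_t)$ and fields $h(B_s)$, where $g$ and $h$ are prespecified and $B$ has low tensor-train rank. They prove validity when the mask law is known, and they bound the coverage lost by estimating $B$ when $g=0$. They observe that coverage deteriorates as the rank grows, and they list the choice of $g$ as a limitation.

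To our knowledge, later work does not show how far these assumptions can be relaxed. Lunde et al. (2026) allow graphon masks but assume a jointly exchangeable array. Barber and Pananjady (2025) study temporal dependence in the data, and Noonan (2026) studies the variance of coverage under independent clusters. The closest minimax results, by Pournaderi (2026) and Isaev et al. (2026), concern thresholds for a fixed score with independent samples and a known covariate shift.

In this paper, we assume only that the couplings are at most $\beta$ and the fields at most $\lambda$ in absolute value. Let $m$ be the average spin of the ferromagnet with these parameters. For a fixed score and level $\alpha\le1/5$, we prove that the minimax error in the realized coverage of a threshold has order $\mathrm E|m|$, on every graph and at every temperature. On a nearest-neighbor tensor, this error vanishes exactly when $\lambda=0$ and $\beta$ is at most the critical coupling. The zero-field lower bound persists when every marginal propensity is known. We then treat expected coverage, arbitrary prediction sets, and trained completion algorithms.

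The main idea is to multiply a uniformly random mask, entry by entry, by an independent sample of the ferromagnet. Conditionally on the product, the mask follows the Ising model of Sun and Chen. This gives two tensors that agree wherever they are observed and are opposite wherever they are missing.

The change of variables is the gauge transformation of Mattis (1976), and the planted choice of disorder follows Nishimori (1981). Missingness models with equal fit appear in Molenberghs et al. (2008), and critical effects in Ising inference appear in Deb et al. (2020). Our upper bounds use the cluster representation of Edwards and Sokal (1988), in the form given for signed couplings by Newman (1994).

Section 2 defines the problem. Section 3 gives the minimax results, Section 4 treats trained algorithms, and Section 5 concludes. All proofs are in the supplementary material.

### 1.1 Notation

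The entries are indexed by a finite set $\mathbb S$ of size $N\ge2$, with a neighbor relation $s\sim t$. The *lattice* is $\mathbb S=[d]^K$, for fixed $K\ge2$, with nearest neighbors. The data tensor $X$ is deterministic. The mask has $W_s=1$ at observed entries and $W_s=-1$ at missing ones, and $n_+$ and $n_-$ count these entries. We write $\mathbb S_{miss}$ for the missing set and $\mathrm P_0$ for the uniform law on masks.

The level $\alpha\in(0,1/5]$ is fixed throughout. The letter $C$ denotes absolute constants. Constants in $\asymp$ and $O(\cdot)$ may depend on fixed parameters.

## 2 Method

### 2.1 Calibration Problem

Given a completion $\widehat X$, let $V_s=|X_s-\widehat X_s|$ be the scores. We consider only tensors whose scores are distinct. Until Section 4, $\widehat X$ is fixed, for example because it was fitted to earlier data.

A *threshold rule* computes $\widehat q\in[-\infty,\infty]$ from the mask, the observed entries and independent randomness. It reports the intervals $\widehat C_s=\{x:|x-\widehat X_s|\le\widehat q\}$. The realized mis-coverage is
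$$
\mathrm{Mis}=\frac1{n_-}\sum_{s\in\mathbb S_{miss}}\mathbf 1\{X_s\notin\widehat C_s\},
$$
with $\mathrm{Mis}=0$ if $n_-=0$. For a class $\mathbb M$ of mask laws, define
$$
R(\mathbb M)=\inf_{\widehat q}\ \sup_{\mathrm P\in\mathbb M}\ \sup_X\ \mathrm E\,|\mathrm{Mis}-\alpha|.
$$
This loss is the mis-coverage metric of Sun and Chen's experiments, taken at one level.

The *unweighted conformal threshold* $\widehat q_a$ is the $\lfloor a(n_++1)\rfloor$-th largest observed score, or $+\infty$ if that index is zero.

### 2.2 Missing Propensity Model

The mask follows an Ising law
$$
\mathrm P_{J,\eta}(W)\propto\exp\Big\{\sum_{s\sim t}J_{st}W_sW_t+\sum_s\eta_sW_s\Big\},
$$
where each edge is counted once. Let $\mathbb I=\mathbb I(\beta,\lambda)$ contain all such laws with $|J_{st}|\le\beta$ and $|\eta_s|\le\lambda$.

**Example 2.1 (Unrestricted Rank).** Let $\mathbb I_\times\subset\mathbb I$ contain the laws with $J_{st}=\beta B_sB_t$ and $\eta_s=\lambda B_s$, where $\|B\|_\infty\le1$. After rescaling, this is the product model of Sun and Chen without the rank constraint. It contains $\mathrm P_0$.

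**Example 2.2 (Unknown Interaction Function).** Let $B$ be known and have distinct entries, which is possible at rank one. Any couplings bounded by $\beta$ then equal $g(B_s,B_t)$ for some continuous symmetric $g$ with $|g|\le\beta$. An unknown bounded $g$ therefore amounts to unknown couplings.

The *ferromagnet* is the law with $J\equiv\beta$ and $\eta\equiv\lambda$. We denote its spins by $\sigma$ and its expectation by $\langle\cdot\rangle$, and put
$$
M=\sum_s\sigma_s,\qquad m=\frac MN,\qquad \chi=\max_s\sum_t\langle\sigma_s\sigma_t\rangle .
$$
On $\mathbb Z^K$, let $m_\ell$ be the mean spin at the center of $[-\ell,\ell]^K$ under plus boundary conditions, and let $m^*=\lim_\ell m_\ell$. The critical coupling $\beta_c$ is the infimum of the $\beta$ for which $m^*>0$ at $\lambda=0$.

## 3 Minimax Coverage Error

### 3.1 Realized Coverage

**Theorem 3.1.** *For every graph and all $\beta,\lambda\ge0$,*
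$$
\frac\alpha4\langle|m|\rangle\le R(\mathbb I_\times)\le R(\mathbb I)\le C\langle|m|\rangle .
$$
*The upper bound is attained by the unweighted conformal threshold $\widehat q_\alpha$.*

The rule that attains the bound uses neither the graph nor $(\beta,\lambda)$. Known results on the ferromagnet now give the following rates.

**Corollary 3.2.** *On the lattice, with $\beta,\lambda$ fixed and $d\to\infty$, both minimax errors behave as follows.*

| Regime | Minimax error |
|---|---|
| $\lambda=0,\ \beta<\beta_c$ | $\asymp d^{-K/2}$ |
| $\lambda=0,\ \beta=\beta_c,\ K=2$ | $\asymp d^{-1/8}$ |
| $\lambda=0,\ \beta=\beta_c,\ K\ge3$ | $O(d^{1-K/2})$ |
| $\beta>\beta_c$ or $\lambda>0$ | $\asymp1$ |

**Remark 3.3 (Proportional Rank).** For $K\le3$, the table is unchanged if $B$ in Example 2.1 must have tensor-train ranks at most $\rho d$, for any fixed $\rho>0$.

When $\lambda=0$, every entry is observed with probability $1/2$. The next result allows other observation rates.

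**Proposition 3.4.** *On any graph, let $J_{st}=\beta B_sB_t$ with $\|B\|_\infty\le1$ and $B$ unknown. Let $\langle|m|\rangle$ refer to the ferromagnet with $\lambda=0$.*

*(a) If the fields are any fixed, known numbers $\eta_s\le\bar\eta$, every threshold rule has worst-case error at least $\alpha\langle|m|\rangle/(2+2e^{2\bar\eta})$.*

*(b) Fix $0<\tau\le1/2$. Let the fields be arbitrary subject to $\pi_s=\mathrm P(W_s=1)\in[\tau,1-\tau]$, and reveal all the $\pi_s$ to the rule. The minimax error over this class lies between $\frac\alpha4\langle|m|\rangle$ and $C_\tau\langle|m|\rangle$, where $C_\tau$ depends only on $\tau$.*

By part (b), exact marginal propensities suffice for uniformly consistent calibration on the lattice if and only if $\beta\le\beta_c$. Part (a) applies to Example 2.2. For $\beta>\beta_c$ and bounded fields, no threshold rule adapts to an arbitrary $g$ with $|g|\le\beta$, even when $B$ has rank one and both $B$ and $h$ are known.

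### 3.2 Expected Coverage

The guarantees of Sun and Chen concern $\mathrm E\,\mathrm{Mis}$. At zero field, its error can be made second order by slightly randomizing the level.

**Theorem 3.5.** *Let $\lambda=0$.*

*(a) On any graph, suppose $\sqrt{\chi/N}\le\kappa\le\alpha$. Draw $A$ uniformly from $[\alpha-\kappa,\alpha+\kappa]$ and use $\widehat q_A$. For every $X$ and every law in $\mathbb I$,*
$$
|\mathrm E\,\mathrm{Mis}-\alpha|+\mathrm E(\mathrm{Mis}-\alpha)^2\le C\kappa^2 .
$$

*(b) Consider a sequence of graphs with $\delta^2:=\langle m^2\rangle\to0$ and $N\delta^2\to\infty$. Every threshold rule with $\sup_X\mathrm E_0(\mathrm{Mis}-\alpha)^2=O(\delta^2)$ satisfies*
$$
\sup_{\mathrm P\in\mathbb I_\times}\sup_X|\mathrm E\,\mathrm{Mis}-\alpha|\ge(\alpha-o(1))\,\delta^2 .
$$

Part (b) needs a side condition, because a random choice between $\widehat q=\pm\infty$ has almost exact expected coverage.

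On the lattice with $\beta<\beta_c$, part (a) gives an error of $O(d^{-K})$ whatever the rank of $B$. For $K=2$ and $\beta=\beta_c$, the two parts match. Among rules whose mean squared error has the optimal order, the best error in expected coverage has order $d^{-1/4}$.

### 3.3 Arbitrary Prediction Sets

A general method may train on the observed data and give each entry its own set, as the algorithm of Sun and Chen does. Such methods pay in length.

Let $X$ take values in $[-1,1]$, and allow any measurable sets $\widehat C_s\subset[-1,1]$ computed from the observed data and independent randomness. Let $\mathrm{Len}$ be their mean Lebesgue measure over $\mathbb S_{miss}$, with $\mathrm{Len}=0$ if $n_-=0$. As a benchmark, take $\widehat X\equiv1$ and $\mathrm{Len}^\circ=\min(\widehat q_\alpha,2)$. This is the length within $[-1,1]$ of the conformal interval used by an oracle who knows that the mask is uniform.

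**Theorem 3.6.** *Fix any graph, any $\beta,\lambda\ge0$ and any such method.*

*(a) If $\mathrm E\,\mathrm{Mis}\le\alpha+\epsilon$ for all $X$ and all laws in $\mathbb I_\times$, then for some $X$,*
$$
\mathrm E_0(\mathrm{Len}-\mathrm{Len}^\circ)\ge\alpha\langle2m+m^2\rangle-2\epsilon-\frac5{\alpha N}.
$$

*(b) If $\mathrm E(\mathrm{Mis}-\alpha)_+\le\epsilon$ for all $X$ and all laws in $\mathbb I_\times$, then for some $X$,*
$$
\mathrm E_0(\mathrm{Len}-\mathrm{Len}^\circ)_+\ge\alpha\langle|m|\rangle-2\epsilon-\frac5{\alpha N}.
$$

## 4 Trained Completion Algorithms

Sun and Chen send each observed entry to the training set independently with probability $q$. With unknown couplings, this split can prevent calibration at every temperature.

**Proposition 4.1.** *On the lattice with $d$ even, let $\lambda=0$ and $\beta>0$. Pair adjacent entries along the first mode. Let $\widehat X_s$ be the sign of the entry paired with $s$ if that entry is in the training set, and $1$ otherwise. Then every threshold rule satisfies*
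$$
\sup_{\mathrm P\in\mathbb I_\times}\sup_X\mathrm E|\mathrm{Mis}-\alpha|\ge\frac{\alpha q}{8}\tanh\beta .
$$

A spatial split avoids this difficulty. Cut the lattice into two halves along the first mode. For each half $\mathbb H$, a *half-split rule* computes $\widehat X$ on $\mathbb H$ from the mask and observed values outside $\mathbb H$. It then chooses one threshold $\widehat q_{\mathbb H}$, for which it may use all the observed data.

Call the rule *valid* over a class if $\mathrm P(\mathrm{Mis}>\alpha+\epsilon)\to0$ for every $\epsilon>0$, uniformly over the class and over $X$.

**Theorem 4.2.** *Fix $K\ge2$ and $\beta,\lambda\ge0$, let $d\to\infty$, and put*
$$
\gamma=\frac{1-m^*}{1+m^*}.
$$

*(a) Let $n_-(\mathbb H)$ count the missing entries of $\mathbb H$. Let $\widehat q_{\mathbb H}$ be the $(\lfloor\alpha\gamma\,n_-(\mathbb H)\rfloor+1)$-th largest observed score in $\mathbb H$, or $-\infty$ if there is none. This rule is valid over $\mathbb I$, and $\mathrm{Mis}\to\alpha\gamma$ in probability under $\mathrm P_0$. If $\lambda=0$ and $\beta\le\beta_c$, then $\mathrm{Mis}\to\alpha$ in probability under all of $\mathbb I$. These statements are uniform in the law, the tensor and the completion algorithm.*

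*(b) For the algorithm $\widehat X\equiv1$, every half-split rule that is valid over $\mathbb I_\times$ has $\mathrm{Mis}\le\alpha\gamma+o_{\mathrm P}(1)$ under $\mathrm P_0$, along some sequence of tensors.*

The correction resembles those of conformal sensitivity analysis (Jin, Ren and Candès, 2023), but here it is needed even when all propensities are equal.

For $K=2$, $\lambda=0$ and $\beta>\beta_c\approx0.441$, Yang (1952) gives $m^*=(1-\sinh^{-4}2\beta)^{1/8}$. At $\beta=0.44$, a valid 90% rule can be asymptotically exact. At $\beta=0.5$, it must asymptotically cover at least 99.5% of the missing entries of some uniformly sampled tensor.

## 5 Conclusion

We have shown that, without structure on the couplings, the magnetization of the ferromagnet governs calibration under Ising missingness. On the lattice at zero field, the low-rank assumption and the specification of $g$ can be dropped up to and including the critical coupling, provided the score is fixed or the split is spatial. Beyond it, neither can be dropped.

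Three limitations remain. First, the hard instances use a rank proportional to $d$ or a rough $g$, so our results do not address small rank with a known smooth $g$. Second, Theorem 4.2 gives limits without rates. Third, for known nonzero fields and unknown marginal propensities we have only a lower bound. We do not know whether consistent calibration is possible there when $\beta\le\beta_c$.

# Supplementary Material

Section A contains the proofs. Section B states the known facts about the Ising model that they use.

## A Proofs of Theorems and Propositions

### A.1 Two Experiments with the Same Data

Draw $\sigma$ from the ferromagnet, $W$ from $\mathrm P_0$, and each $U_s$ uniformly from $(0,1)$, all independently. Put
$$
B_s=\sigma_sW_s,\qquad X^0_s=\sigma_sU_s,\qquad X^1_s=B_sU_s .
$$
Experiment $i\in\{0,1\}$ has data tensor $X^i$, mask $W$ and mis-coverage $\mathrm{Mis}^i$.

Given $X^0$, the mask has law $\mathrm P_0$. The joint mass function of $(B,W)$ is proportional to
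$$
\exp\Big\{\beta\sum_{s\sim t}B_sB_tW_sW_t+\lambda\sum_sB_sW_s\Big\}.\tag{S.1}
$$
The tensor $X^1$ determines $(B,U)$, and $U$ is independent of $(B,W)$. So, given $X^1$, the mask has the law in $\mathbb I_\times$ with parameter $B$. Each experiment is therefore a mixture of admissible pairs $(X,\mathrm P)$, and worst-case risk is at least the average risk in either one.

The two tensors agree on observed entries and are opposite on missing entries. Hence any method gives the same output in both experiments.

Let $\mathcal F$ be generated by $\sigma$, $W$, the observed $U_s$ and the method's own randomness. Suppose $\widehat X\in\{\pm1\}^{\mathbb S}$ and $\widehat q$ are computed from the observed data. All scores lie in $(0,2)$, so we may clip $\widehat q$ to $[0,2]$. Define
$$
\phi=1-\widehat q/2,\qquad\psi=\min(\phi,1-\phi),\qquad\bar m=\frac1{n_-}\sum_{s\in\mathbb S_{miss}}\sigma_s\widehat X_s,
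$$
and set all three to zero if $n_-=0$.

**Lemma A.1.** *We have*
$$
\mathrm E[\mathrm{Mis}^0\mid\mathcal F]=\phi-\bar m\psi,\qquad \mathrm E[\mathrm{Mis}^1\mid\mathcal F]=\phi+\bar m\psi,\tag{S.2}
$$
$$
\max_i\mathrm E|\mathrm{Mis}^i-\alpha|\ge\frac{\alpha}{2N}\,\mathrm E\Big|\sum_{s\in\mathbb S_{miss}}\sigma_s\widehat X_s\Big|.\tag{S.3}
$$

*Proof.* A missing entry has score $1-zU_s$, where $z=\sigma_s\widehat X_s$ in experiment 0 and $z=-\sigma_s\widehat X_s$ in experiment 1. Given $\mathcal F$, this score exceeds $\widehat q$ with probability $(1-\widehat q)_+=\phi-\psi$ if $z=1$. If $z=-1$, the probability is $\min(1,2-\widehat q)=\phi+\psi$. Averaging gives (S.2).

By Jensen's inequality,
$$
\frac12\sum_i\mathrm E\big[|\mathrm{Mis}^i-\alpha|\ \big|\ \mathcal F\big]\ge\max\{|\phi-\alpha|,|\bar m|\psi\}.
$$
Either $|\phi-\alpha|\ge\alpha/2$ or $\psi\ge\alpha/2$, so the right side is at least $\alpha|\bar m|/2$. Since $n_-\le N$, (S.3) follows. ∎

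### A.2 Cluster Representation

Add a vertex $o$ with $W_o=1$, and regard each field as a coupling $J_{so}=\eta_s$. Call an edge $st$ *satisfied* if $J_{st}W_sW_t>0$. Given $W$, open each satisfied edge independently with probability $1-e^{-2|J_{st}|}$.

Let $\omega$ be the set of open edges. For a connected component, or cluster, $\Gamma$ of $\omega$, let $|\Gamma|$ count its vertices other than $o$. Put $\Sigma^2=\sum_\Gamma|\Gamma|^2\ge N$. The following lemma is a form of the comparison in Newman (1994).

**Lemma A.2.** *Given $\omega$, the mask is uniform over the configurations obtained by flipping clusters that do not contain $o$. The law of $\omega$ is stochastically dominated by its law in any model with couplings $J^+_e\ge|J_e|$ on all edges, including those at $o$.*

*Proof.* The joint weight of $(W,\omega)$ is proportional to
$$
\prod_{e\in\omega}(e^{2|J_e|}-1)\cdot\mathbf 1\{\text{every edge of }\omega\text{ is satisfied}\}.
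$$
This proves the first claim. Summing over $W$, the density of $\omega$ with respect to its law under $J^+$ is proportional to
$$
\mathbf 1\{\text{some }W\text{ satisfies every edge of }\omega\}\prod_{e\in\omega}\frac{e^{2|J_e|}-1}{e^{2J^+_e}-1}.
$$
This function is decreasing in $\omega$, so Lemma B.1(iv) gives the domination. ∎

Let $|c_s|\le1$. Given $\omega$, the variable $|\sum_sc_sW_s|$ is distributed as $|\sum_\Gamma\varepsilon_\Gamma b_\Gamma|$, with independent fair signs $\varepsilon_\Gamma$ and $|b_\Gamma|\le|\Gamma|$. The absolute value lets us give the cluster of $o$ a random sign too. Hence
$$
\mathrm E\Big[\Big(\sum_sc_sW_s\Big)^2\,\Big|\,\omega\Big]\le\Sigma^2,\qquad \mathrm E\Big[\Big(\sum_sc_sW_s\Big)^4\,\Big|\,\omega\Big]\le3\Sigma^4 .\tag{S.4}
$$
For the ferromagnet with $c\equiv1$, the first bound is an equality. Hölder's inequality then gives $\mathrm E[|M|\mid\omega]\ge\Sigma/\sqrt3$. Since $\Sigma$ is increasing in $\omega$, every law in $\mathbb I$ satisfies
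$$
\mathrm E\Sigma\le\sqrt3\,\langle|M|\rangle,\qquad\mathrm E\Sigma^2\le\langle M^2\rangle.\tag{S.5}
$$
The lemma also gives
$$
|\mathrm EW_s|\le\mathrm P(s\text{ is connected to }o)\le\mathrm E_{J^+}W_s.\tag{S.6}
$$

### A.3 Proof of Theorem 3.1, Corollary 3.2 and Remark 3.3

*Lower bound.* By translating $X$, we may take $\widehat X\equiv1$. The conditional mean of $\sum_{\mathbb S_{miss}}\sigma_s$ given $\sigma$ is $M/2$. So (S.3) and Jensen's inequality give $R(\mathbb I_\times)\ge\alpha\langle|m|\rangle/4$.

*Upper bound.* Label the entries $1,\dots,N$ in decreasing order of score. Let $O_j=(1+W_j)/2$ and $D_j=W_1+\dots+W_j$, and define
$$
p_j=\frac{1+\sum_{i<j}O_i}{1+\sum_{i\ne j}O_i}=\frac{j+1+D_{j-1}}{N+1+D_N-W_j}\in(0,1].
$$
Fix $a\in[0,1)$. A missing entry $j$ is left uncovered by $\widehat q_a$ exactly when $p_j\le a$. Rearranging the formula for $p_j$ gives
$$
|Np_j-j|\le\Delta_j:=3+|D_{j-1}|+|D_N|.\tag{S.7}
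$$
Thus $\mathbf 1\{p_j\le a\}$ and $\mathbf 1\{j\le aN\}$ differ for at most $Q=\sum_j\mathbf 1\{\Delta_j\ge|j-aN|\}$ indices.

By (S.4), $\mathrm E[\Delta_j^4\mid\omega]\le C\Sigma^4$. The inequalities of Minkowski and Markov yield
$$
\mathrm E[Q^2\mid\omega]^{1/2}\le\sum_j\min\Big\{1,\frac{C\Sigma^2}{(j-aN)^2}\Big\}\le C\Sigma .
$$
We have $2n_-(\mathrm{Mis}-a)=\sum_j(1-W_j)(\mathbf 1\{p_j\le a\}-a)$ and $N=2n_-+D_N$. Therefore
$$
N|\mathrm{Mis}-a|\le2Q+1+|D_{\lfloor aN\rfloor}|+2|D_N|,
$$
also when $n_-=0$. It follows that
$$
\mathrm E[(\mathrm{Mis}-a)^2\mid\omega]\le C\Sigma^2/N^2.\tag{S.8}
$$
Take $a=\alpha$, take square roots, and apply (S.5). This proves Theorem 3.1.

*The corollary.* At $\lambda=0$, Lemma B.1 gives $\langle|m|\rangle^2\asymp\langle m^2\rangle$ and $1/N\le\langle m^2\rangle\le\chi/N$. Lemma B.2(i) gives the first row of the table.

Summing the bounds in Lemma B.2(ii) gives $\langle m^2\rangle\asymp\chi/N\asymp d^{-1/4}$ for $K=2$, and $\chi=O(d^2)$ for $K\ge3$. These give the two critical rows. Lemma B.2(iii) and (iv) give the last row.

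*The remark.* We may assume $\rho\le1$. Let $r=\lfloor\rho d\rfloor$. In Section A.1, draw $\sigma$ from the ferromagnet on $[r]^K$, with independent fair signs elsewhere.

The mask parameter in experiment 1 is then $B$ with its entries outside $[r]^K$ set to zero. For $K\le3$, each tensor-train unfolding of it has at most $r$ nonzero rows or at most $r$ nonzero columns. Now (S.3) and Jensen's inequality give the lower bound $\frac\alpha4(r/d)^K\langle|m|\rangle_{[r]^K}$, which has the required order. The upper bounds pass to subclasses. ∎

### A.4 Proof of Proposition 3.4

(a) In Section A.1, take $\lambda=0$ and draw $W$ from the product law $\mathrm P_{0,\eta}$. This multiplies (S.1) by $\exp\sum_s\eta_sW_s$, so both experiments have fields $\eta$. Lemma A.1 is unchanged.

Let $u_s=\mathrm P(W_s=-1)\ge u:=(1+e^{2\bar\eta})^{-1}$. Then
$$
\mathrm E\Big|\sum_{\mathbb S_{miss}}\sigma_s\Big|\ge\Big\langle\Big|\sum_su_s\sigma_s\Big|\Big\rangle\ge u\langle|M|\rangle .
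$$
For the last step, condition on the clusters of $\sigma$. The function $\mathrm E|\sum_\Gamma\varepsilon_\Gamma b_\Gamma|$ is even and convex in each $b_\Gamma$, and hence nondecreasing in $|b_\Gamma|$. Now apply (S.3).

(b) At zero field, all laws in both experiments have $\pi_s=1/2$. The lower bound of Theorem 3.1 therefore applies.

For the upper bound, flip $W_s$ wherever $B_s<0$. This gives a model with couplings in $[0,\beta]$. By Lemma B.1(i) and (iii), $|\mathrm{Cov}(W_s,W_t)|\le\langle\sigma_s\sigma_t\rangle$. Hence $\mathrm{Var}(\sum_sc_sW_s)\le v^2:=\langle M^2\rangle$ whenever $|c_s|\le1$.

With the entries in decreasing order of score, let
$$
T_j=\sum_{i\le j}\frac{1-\pi_i}{\pi_i}O_i,\qquad F_j=\sum_{i\le j}(1-O_i).
$$
Both have mean $\nu_j=\sum_{i\le j}(1-\pi_i)$, whose increments lie in $[\tau,1]$. Put
$$
\hat\jmath=\max\{j\ge0:T_j\le\alpha\nu_N\},\qquad j_0=\max\{j\ge0:\nu_j\le\alpha\nu_N\}.
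$$
If $\hat\jmath<N$, then entry $\hat\jmath+1$ is observed, and we take its score as the threshold. Otherwise we take $-\infty$. This rule uses only the observed data and the $\pi_s$, and it has $n_-\mathrm{Mis}=F_{\hat\jmath}$.

Let $x\ge2$ be an integer. If $\hat\jmath\ge j_0+x$, then $T_{j_0+x}\le\nu_{j_0+x}-\tau(x-1)$. If $\hat\jmath\le j_0-x$, then $T_{j_0-x+1}\ge\nu_{j_0-x+1}+\tau(x-1)$. Chebyshev's inequality gives $\mathrm P(|\hat\jmath-j_0|\ge x)\le C_\tau v^2/x^2$, so $\mathrm E|\hat\jmath-j_0|\le C_\tau v$. Finally,
$$
\nu_N|\mathrm{Mis}-\alpha|\le|\hat\jmath-j_0|+|F_{j_0}-\nu_{j_0}|+1+2|n_--\nu_N|.
$$
Take expectations, and use $\nu_N\ge\tau N$ and $v\le\sqrt3\langle|M|\rangle$. ∎

### A.5 Proof of Theorem 3.5

(a) By (S.5), $\mathrm E\Sigma^2\le N\chi\le N^2\kappa^2$. The bound on the mean squared error follows from (S.8) and $|A-\alpha|\le\kappa$.

Let $\Psi(u)=\mathrm P(A\ge u)$, $f_j(W)=\Psi(p_j)-\alpha$ and $Z=\mathrm E[\mathrm{Mis}\mid W]-\alpha$. Then $n_-Z=\sum_{j\text{ missing}}f_j$ and $\mathrm EZ^2\le C\kappa^2$.

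On the observed entries, $p_j$ runs through $1/n_+,2/n_+,\dots,1$. Since $\Psi$ is monotone with integral $\alpha$ over $[0,1]$, we have $|\sum_{j\text{ observed}}f_j|\le1$. Using $NZ=2n_-Z+D_NZ$ and Cauchy–Schwarz,
$$
N|\mathrm EZ|\le2+2\sum_j|\mathrm E\,W_jf_j|+CN\kappa^2.\tag{S.9}
$$

Fix $j$, let $\Gamma_j$ be its cluster, and let $W'$ be $W$ with $\Gamma_j$ flipped. At zero field $o$ is isolated, so $W'$ and $W$ have the same law given $\omega$. Hence
$$
|\mathrm E\,W_jf_j|\le\tfrac12\,\mathrm E|f_j(W)-f_j(W')|.
$$
The flip changes the numerator and the denominator in the first formula for $p_j$ by at most $|\Gamma_j|$ each. When $n_+\ge N/4$, it therefore changes $p_j$ by at most $8|\Gamma_j|/N$, and $f_j$ by at most $4|\Gamma_j|/(\kappa N)$. The event $n_+<N/4$ has probability at most $4\kappa^2$, and $f_j$ never changes by more than one.

Let $x_j=|j/N-\alpha|$. If $x_j>2\kappa$, then by (S.7), $f_j$ can change only when $\Delta_j\ge Nx_j/2$ for $W$ or for $W'$. Given $\omega$, this has probability at most $C\Sigma^2/(Nx_j)^2$.

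In the ferromagnet,
$$
\mathrm E[\sigma_jM\mid\omega]=|\Gamma_j|,\qquad \mathrm E[\sigma_jM^3\mid\omega]=|\Gamma_j|^3+3|\Gamma_j|(\Sigma^2-|\Gamma_j|^2)\ge|\Gamma_j|\Sigma^2 .
$$
Both $|\Gamma_j|$ and $|\Gamma_j|\Sigma^2$ are increasing in $\omega$. So Lemmas A.2 and B.1(ii) give, for every law in $\mathbb I$,
$$
\mathrm E|\Gamma_j|\le\chi\le N\kappa^2,\qquad\mathrm E\big[|\Gamma_j|\Sigma^2\big]\le3\chi\langle M^2\rangle\le3N^3\kappa^4.
$$
Combining these bounds,
$$
|\mathrm E\,W_jf_j|\le2\kappa^2+C\kappa\min\{1,\kappa^2/x_j^2\}.
$$
Since $N\kappa\ge N\kappa^2\ge1$, the sum over $j$ is at most $CN\kappa^2$. Now (S.9) completes part (a).

(b) Let $\epsilon$ be the supremum in the statement, and use Section A.1 with $\widehat X\equiv1$. By (S.2), $\epsilon\ge\mathrm E[\bar m\psi]$. The identity
$$
N(\bar m-m)=-\sum_sW_s(\sigma_s-m)+(\bar m-m)\sum_sW_s
$$
gives $\|\bar m-m\|_4=O(N^{-1/2})=o(\delta)$. With Lemma B.1(ii), we obtain $\|\bar m\|_4=O(\delta)$ and $\mathrm E\bar m^2=(1+o(1))\delta^2$.

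Put $Y=\phi-\bar m\psi=\mathrm E[\mathrm{Mis}^0\mid\mathcal F]$. By assumption, $\|Y-\alpha\|_2=O(\delta)$. Hence $\|\psi-\alpha\|_2\le\|\phi-\alpha\|_2=O(\delta)$ and $\mathrm P(\psi\ne\phi)=O(\delta^2)$. Hölder's inequality and $\mathrm E\bar m=0$ now give
$$
\begin{aligned}
\mathrm E[\bar m\psi]&=\mathrm E[\bar m\phi]+O(\delta^{5/2})\\
&=\mathrm E[\bar m(Y-\alpha)]+\mathrm E[\bar m^2\psi]+o(\delta^2)\\
&=\mathrm E[m(Y-\alpha)]+\alpha\delta^2+o(\delta^2).
\end{aligned}
$$
The bound $\epsilon$ holds for each fixed tensor, so $|\mathrm E[Y\mid\sigma]-\alpha|\le\epsilon$. Thus $|\mathrm E[m(Y-\alpha)]|\le\epsilon\delta$, and $\epsilon(1+\delta)\ge(\alpha-o(1))\delta^2$. ∎

### A.6 Proof of Theorem 3.6

Use Section A.1 and put $L^*=2(1-\alpha)$. At a missing entry, $\{X^0_s,X^1_s\}=\{U_s,-U_s\}$. The two conditional coverage probabilities therefore sum to the measure of $\widehat C_s$, and
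$$
L^*-\mathrm{Len}=\sum_i\mathrm E[\mathrm{Mis}^i-\alpha\mid\mathcal F]+2\cdot\mathbf 1\{n_-=0\}.
$$
Since $2^{1-N}\le1/N$, the hypotheses of (a) and (b) give, respectively,
$$
\mathrm E(L^*-\mathrm{Len})\le2\epsilon+1/N,\qquad\mathrm E(L^*-\mathrm{Len})_+\le2\epsilon+1/N.\tag{S.10}
$$

For the benchmark, condition on $(\sigma,W)$ and write $n=n_+$. Suppose $n\ge1$, and let $\mu$ be the mean of $\sigma$ over the observed entries. Then $n'=n(1-\mu)/2$ observed scores are independent and uniform on $(1,2)$, and the others are below 1.

Let $k=\lfloor\alpha(n+1)\rfloor$ and $y=\max(n',\alpha n)$. The formula for the mean of a uniform order statistic gives
$$
\mathrm E[2-\mathrm{Len}^\circ\mid\sigma,W]\ge\min\Big\{1,\frac k{n'+1}\Big\}\ge\frac{\alpha n-1}{y+1}\ge\frac{\alpha n}y-\frac2{\alpha n+1}.
$$
Because $\alpha\le1/5$,
$$
\frac{\alpha n}{y}=\min\Big\{1,\frac{2\alpha}{1-\mu}\Big\}\ge\alpha(2+2\mu+\mu^2).
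$$
The resulting lower bound also holds for $n=0$ if we set $\mu=m$.

Given $\sigma$, the variable $\mu$ has mean $m$ and second moment at least $m^2$. Also $\mathrm E[1/(n+1)]\le2/N$. Hence
$$
\mathrm E[L^*-\mathrm{Len}^\circ\mid\sigma]\ge\alpha(2m+m^2)-\frac4{\alpha N}.\tag{S.11}
$$
Subtracting the first bound in (S.10) proves (a) on average over $X^0$, and so for some tensor.

For (b), Jensen's inequality, (S.11) and $2\langle m_+\rangle\ge\langle|m|\rangle$ give $\mathrm E(L^*-\mathrm{Len}^\circ)_+\ge\alpha\langle|m|\rangle-4/(\alpha N)$. Combine this with (S.10) and
$$
(\mathrm{Len}-\mathrm{Len}^\circ)_+\ge(L^*-\mathrm{Len}^\circ)_+-(L^*-\mathrm{Len})_+ .\qquad∎
$$

### A.7 Proof of Proposition 4.1

Use Section A.1, counting the split as part of the method's randomness. Let $s'$ be paired with $s$. With probability $q/4$, independently of $\sigma$, the entry $s$ is missing and $s'$ is in the training set. In that case $\widehat X_s=\sigma_{s'}$.

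Since $\langle\sigma_s\rangle=0$,
$$
\mathrm E\big[\mathbf 1\{s\in\mathbb S_{miss}\}\sigma_s\widehat X_s\big]=\frac q4\langle\sigma_s\sigma_{s'}\rangle\ge\frac q4\tanh\beta .
$$
The inequality follows from Lemma B.1(i) by deleting all other edges. Sum over $s$ and apply (S.3). ∎

### A.8 Proof of Theorem 4.2

**Lemma A.3.** *Fix $\epsilon>0$ and a half $\mathbb H$. Uniformly over laws in $\mathbb I$, sets $\mathbb A\subset\mathbb H$ and values of the mask outside $\mathbb H$,*
$$
\mathrm P\Big(\Big|\sum_{s\in\mathbb A}W_s\Big|>m^*|\mathbb A|+\epsilon N\ \Big|\ W_{\mathbb H^c}\Big)\to0.
$$

*Proof.* Choose $\ell$ with $m_\ell\le m^*+\epsilon/4$. Condition also on the mask at all entries with a coordinate divisible by $L$. The rest of $\mathbb H$ splits into conditionally independent cells of at most $L^K$ entries.

For $L$ large and then $d$ large, all but $\epsilon N/4$ entries of $\mathbb H$ are centers of a box of radius $\ell$ inside a cell. Given the mask outside such a box, its couplings and fields are bounded in absolute value by those of the ferromagnet with plus boundary conditions. By (S.6), the mean at its center has absolute value at most $m_\ell$.

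The conditional mean of $\sum_{\mathbb A}W_s$ is thus at most $m^*|\mathbb A|+\epsilon N/2$ in absolute value. Its conditional variance is at most $L^KN$. Chebyshev's inequality finishes the proof. ∎

*Proof of (a).* Condition on $W_{\mathbb H^c}$ and on the algorithm's randomness. This fixes the scores in $\mathbb H$.

The sets $\mathbb A=\{s\in\mathbb H:V_s>v\}$ are nested. Apply Lemma A.3 to a bounded number of them, with sizes at most $\epsilon N$ apart. Since $\epsilon$ is arbitrary, $|\sum_{\mathbb A}W_s|\le m^*|\mathbb A|+o_{\mathrm P}(N)$ holds for all these sets at once.

If such a set has $a$ observed and $b$ missing entries, it follows that
$$
\gamma b\le a+o_{\mathrm P}(N),\qquad\gamma a\le b+o_{\mathrm P}(N).\tag{S.12}
$$
Since $\gamma>0$, the choice $\mathbb A=\mathbb H$ shows that $n_-(\mathbb H)$ has order $N$. For $v=\widehat q_{\mathbb H}$ we have $a\le\alpha\gamma n_-(\mathbb H)$, so $b\le\alpha n_-(\mathbb H)+o_{\mathrm P}(N)$. Summing over the halves proves validity.

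Under $\mathrm P_0$, Lemma A.3 applies with $\beta=\lambda=0$, so $a=b+o_{\mathrm P}(N)$ for all these sets. The same holds throughout $\mathbb I$ when $m^*=0$. In both cases, with probability tending to one, the threshold is finite and $a=\lfloor\alpha\gamma n_-(\mathbb H)\rfloor$. Hence $\mathrm{Mis}\to\alpha\gamma$. By Lemma B.2(iii), $m^*=0$ and $\gamma=1$ when $\lambda=0$ and $\beta\le\beta_c$.

*Proof of (b).* Use Section A.1 and work on the event $\{m\ge0\}$. By symmetry and Lemma B.2(iv), this event has probability at least $1/2-o(1)$, and on it $m=m^*+o_{\mathrm P}(1)$.

By Lemma A.3, the mean of $\sigma$ on each half is at most $m^*+o_{\mathrm P}(1)$. It therefore equals $m^*+o_{\mathrm P}(1)$ on each half. The mask is uniform and independent of $\sigma$, so the same is true of the mean over the missing entries of each half. Each half also holds a fraction $1/2+o_{\mathrm P}(1)$ of the missing entries.

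Apply (S.2) within each half, and let $\bar\phi,\bar\psi$ be the averages of $\phi,\psi$ over the two thresholds. Since $\mathrm{Var}(\mathrm{Mis}^i\mid\mathcal F)\le1/n_-$,
$$
\mathrm{Mis}^0=\bar\phi-m^*\bar\psi+o_{\mathrm P}(1),\qquad\mathrm{Mis}^1=\bar\phi+m^*\bar\psi+o_{\mathrm P}(1).
$$
Validity gives $\mathrm{Mis}^1\le\alpha+o_{\mathrm P}(1)$, so each half has $\phi\le2\alpha+o_{\mathrm P}(1)$. As $2\alpha<1/2$, we have $\bar\psi=\bar\phi$ with probability tending to one. Consequently
$$
\mathrm{Mis}^0=\gamma\,\mathrm{Mis}^1+o_{\mathrm P}(1)\le\alpha\gamma+o_{\mathrm P}(1).
$$
The event $\{m\ge0\}$ depends only on $X^0$. So some sequence of values of $X^0$ has $\mathrm E_0(\mathrm{Mis}-\alpha\gamma)_+\to0$. ∎

## B Technical Lemmas

The following results are known, and we use them without proof.

**Lemma B.1 (Correlation Inequalities).** *Consider an Ising model with nonnegative couplings on a finite graph.*

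*(i) (Griffiths; see Friedli and Velenik, 2017, Chapter 3.) With nonnegative fields, $\langle\sigma_s\rangle$ and $\langle\sigma_s\sigma_t\rangle$ are nonnegative and nondecreasing in every coupling and field.*

*(ii) (Lebowitz, 1974.) At zero field, $\langle\sigma_1\sigma_2\sigma_3\sigma_4\rangle$ is at most the sum, over the three pairings, of the products of two-point functions. Summation and Hölder's inequality give*
$$
\langle\sigma_sM^3\rangle\le3\langle\sigma_sM\rangle\langle M^2\rangle,\qquad\langle M^4\rangle\le3\langle M^2\rangle^2,\qquad\langle M^2\rangle\le3\langle|M|\rangle^2.
$$

*(iii) (The FKG inequality and Ding, Song and Sun, 2021, Corollary 1.3.) With arbitrary real fields, $\mathrm{Cov}(\sigma_s,\sigma_t)$ lies between zero and the value of $\langle\sigma_s\sigma_t\rangle$ at zero field.*

*(iv) (The FKG inequality; see Grimmett, 2006, Chapter 3.) Under the law on edge sets proportional to $2^{\#\mathrm{clusters}}\prod_{e\in\omega}(e^{2J_e}-1)$, increasing functions are nonnegatively correlated.*

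**Lemma B.2 (The Lattice Ferromagnet).** *Consider the ferromagnet on $[d]^K$, with $K\ge2$ and $d\to\infty$.*

*(i) If $\lambda=0$ and $\beta<\beta_c$, then $\chi=O(1)$ (Aizenman, Barsky and Fernández, 1987).*

*(ii) Let $\lambda=0$ and $\beta=\beta_c$. For $s\ne t$, the correlation $\langle\sigma_s\sigma_t\rangle$ is $O(|s-t|^{-1/4})$ if $K=2$ (McCoy and Wu, 1973), and $O(|s-t|^{2-K})$ if $K\ge3$ (the infrared bound; see Duminil-Copin, 2017). For $K=2$, it has order $d^{-1/4}$ when $s$ and $t$ are at distance at least $d/10$ from each other and from the boundary (Chelkak, Hongler and Izyurov, 2015, Theorem 1.1).*

*(iii) We always have $m^*<1$. Moreover, $m^*=0$ if and only if $\lambda=0$ and $\beta\le\beta_c$. The critical case is due to Yang (1952) for $K=2$, and to Aizenman, Duminil-Copin and Sidoravicius (2015) for $K\ge3$.*

*(iv) If $\lambda>0$, then $m\to m^*$ in probability (Friedli and Velenik, 2017). If $\lambda=0$, then $|m|\to m^*$ in probability. For $\beta\le\beta_c$ this follows from (i) and (ii). For $\beta>\beta_c$, see Couronné and Messikh (2004) when $K=2$, and Pisztora (1996) together with Bodineau (2005, 2006) when $K\ge3$.*
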